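# Dimension-Free Online Non-Convex Learning with an Offline Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems apply a non-convex Lipschitz loss to a linear prediction. With i.i.d. data, one call to an offline optimization oracle solves them at a rate independent of the dimension $d$. With adversarial data, dimension-free regret is known to be attainable in principle, but existing reductions to offline optimization have regret polynomial in $d$. We close this gap by combining a Gaussian perturbation shaped like the empirical covariance with a quadratic regularizer given by the logarithm of that covariance. With one oracle call per round, the resulting algorithm has regret $O(\sqrt{T\ln(1+\min\{d,T\})})$ over $T$ rounds. We prove a matching lower bound for every $d$ and $T$. It implies that the contraction inequality for sequential Rademacher complexity needs a logarithmic factor, which answers a question of Rakhlin, Sridharan and Tewari. We apply these results to large-margin classification, two-layer networks and single-index models.

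## 1 Introduction

Classification with the ramp loss, robust regression, phase retrieval and fitting a neuron have a common form. A parameter $\theta$ produces a prediction $\langle x,\theta\rangle$, which is scored by a Lipschitz but non-convex function. When $x$ and $\theta$ have bounded norm and the data are i.i.d., empirical risk minimization has excess risk $O(T^{-1/2})$ in any dimension, by the contraction inequality (Ledoux and Talagrand, 1991). The remaining difficulty is an offline optimization problem.

Two lines of work address the online version. Rakhlin et al. (2015) prove a sequential contraction inequality, which gives regret $O(\sqrt T\ln^{3/2}T)$ in any dimension. Their argument is non-constructive, and they ask whether its logarithmic factor can be removed. Agarwal et al. (2019) and Suggala and Netrapalli (2020) instead reduce online non-convex learning to a linearly perturbed offline problem. The better of their bounds is $O(d^{3/2}\sqrt T)$, which is vacuous once $d\ge T^{1/3}$. Two questions remain. Can an offline oracle deliver the dimension-free rate, and what exactly is that rate?

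We start from the approach of Capitaine et al. (2025) to online decision-focused learning, where the loss is also a non-convex function of a prediction. They regularize the problem, perturb it linearly and pass it to an approximate oracle. Their regularizer makes the loss Lipschitz, and their static regret remains polynomial in the number of parameters. We show that regularization can also cancel the cost of the perturbation, which is where the dimension enters.

**Contributions.**

(i) We introduce `Log-FTPL`, which calls the oracle once per round. Its regret is at most $4\sqrt{T(1+\ln(1+r))}$, with $r=\min\{d,T\}$, on any subset of the unit ball. The guarantee extends to vector-valued predictions. The main tool is a new coupling between Gaussian laws with ordered covariances.

(ii) We show that every learner on the unit ball has regret $\Omega(\sqrt{T\ln(1+r)})$. Hence `Log-FTPL` is minimax optimal, and sequential contraction fails without a logarithmic factor.

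(iii) `Log-FTPL` sees the covariates before choosing its parameter, as is usual in supervised learning. A second algorithm, `Carry-FTPL`, commits before seeing them and has regret $O(\sqrt T\ln^{3/2}T)$ on the unit ball in any dimension.

(iv) We derive dimension-free oracle-efficient algorithms for large-margin classification, single-index models and two-layer ReLU networks of unbounded width. For the networks, the rate is minimax optimal.

To our knowledge, (i) and (iii) are the first oracle-efficient $\tilde O(\sqrt T)$ bounds for this problem that are dimension-free and allow adversarial covariates.

**Additional related work.** Follow-the-Perturbed-Leader (FTPL) was developed for linear losses by Kalai and Vempala (2005). Hazan and Koren (2016) show that an oracle for unperturbed cumulative losses is insufficient in general. Charikar et al. (2026) make non-convex FTPL adaptive to curvature. Terenin and Negrea (2025) obtain regret $\tilde O(\sqrt{dT})$ for bounded Lipschitz losses by optimizing sample paths of a Gaussian process. Buzaglo and Hazan (2026) and Voitovych et al. (2026) give oracle-efficient bounds governed by the complexity of the class, for i.i.d. and smoothed covariates respectively. Block et al. (2021) remove the logarithm from sequential contraction under additional complexity assumptions on the class.

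Our analysis borrows several ideas. Expected perturbed maxima serve as potentials in Rakhlin et al. (2012) and Abernethy et al. (2014), and `Carry-FTPL` is a form of the random playout of the former. Lemma 1 is the two-point argument behind classical contraction inequalities (see Maurer, 2016). Data-dependent perturbations appear for linear bandits in Kveton et al. (2019) and Wei (2026). Including the current covariate in the regularizer goes back to Vovk (2001) and Azoury and Warmuth (2001).

**Outline.** Section 2 describes the problem. Section 3 presents the algorithms and the lower bound, and Section 4 the applications. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B^d$ for the closed unit ball and $\preceq$ for the semidefinite order. A symmetric matrix $M$ is identified with the function $M[\theta]=\langle\theta,M\theta\rangle$. For $M\succ0$, $\ln M$ is the matrix logarithm.

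## 2 Framework

**Sequential prediction.** Let $\Theta\subset\mathbb R^d$ be non-empty and possibly non-convex. Each round $t\in[T]$ proceeds as follows.

1. Given the past, nature picks covariates $X_t\in\mathbb R^{k\times d}$ and a loss $\ell_t:\Theta\to\mathbb R$.
2. The learner observes $X_t$ and draws $\theta_t\in\Theta$.
3. The learner pays $\ell_t(\theta_t)$ and observes $\ell_t$.

With $L_t=\sum_{s\le t}\ell_s$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(\theta_t)-\inf_{\theta\in\Theta}L_T(\theta).$$

**Assumption 1.** We have $\|\theta\|\le B$ for all $\theta\in\Theta$, and $\|X_t\|_F\le G$ for all $t$.

**Assumption 2.** For all $t$ and $\theta,\theta'\in\Theta$, $\;|\ell_t(\theta)-\ell_t(\theta')|\le\|X_t(\theta-\theta')\|$.

Assumption 2 says that $\ell_t$ is a 1-Lipschitz function of the prediction $X_t\theta$. In the *scalar case* $k=B=G=1$, we write $X_t=x_t^\top$, so that $\ell_t(\theta)=\psi_t(\langle x_t,\theta\rangle)$ with $\psi_t$ 1-Lipschitz. Throughout, $r=\min\{d,kT\}$.

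**Sequential contraction.** For a class $\mathcal F$ of real functions on $\mathbb B^d$, the unnormalized sequential Rademacher complexity is
$$\mathfrak R_T(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\epsilon_tf(x_t).$$
Here the $\epsilon_t$ are independent uniform signs, and the outer supremum is over all ways of choosing $x_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$. The question of Rakhlin et al. (2015) is whether $\mathfrak R_T(\phi\circ\mathcal F)\le c\,\mathfrak R_T(\mathcal F)$ holds for all 1-Lipschitz $\phi$, with a universal constant $c$.

## 3 Online algorithms for non-convex losses of predictions

**On the need for an adaptive perturbation.** FTPL is stable against a loss that varies along $x$ when the perturbation has enough variance along $x$. Any direction might be used $T$ times, so an isotropic perturbation needs variance of order $T$ in every direction. This costs $\sqrt{dT}$. We instead let the covariance follow
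$$S_t=\sum_{s\le t}X_s^\top X_s,$$
whose trace is at most $G^2T$. Nature now controls how the perturbation grows, and each increase has a cost that must be bounded.

**On the choice of regularization.** In dimension one, raising the variance from $c$ to $c+\delta$ changes the perturbation by about $\delta g\theta/(2\sqrt c)$, with $g$ standard normal. This is at most $\lambda\theta^2\delta/c+g^2\delta/(16\lambda)$. To first order, the first term is the increment of $\lambda\theta^2\ln c$, so that regularizer absorbs it. Lemma 3 shows that the same holds for non-commuting matrices, with no dependence on their size.

**Approximate oracles.** We follow Suggala and Netrapalli (2020) and Capitaine et al. (2025).

**Definition 1.** A $\xi$-approximate oracle $\mathbf O_\xi$ receives $h=L_t+M-\langle Z,\cdot\rangle$, with $M\succeq0$ and $Z\in\mathbb R^d$. It returns a point $\vartheta\in\Theta$, measurable in its input, such that $h(\vartheta)\le\inf_\Theta h+\xi$.

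Our queries differ from theirs by the convex term $M$. By diagonalization, $M$ is a weighted sum of square losses of linear predictions. In the scalar case, each query is therefore a weighted offline problem for the same class of losses.

### 3.1 Follow the Perturbed Leader with a logarithmic regularizer

Let $P_t$ be the orthogonal projector onto the range of $S_t$.

> **Algorithm 1: `Log-FTPL`**
>
> **Input:** $\lambda,\nu>0$ and an oracle $\mathbf O_\xi$. For $t=1,\dots,T$:
> 1. Observe $X_t$. Set $C_t=2\pi(S_t+\nu P_t)$ and $M_t=P_t+\ln(I+S_t/\nu)$.
> 2. Draw a fresh $Z_t\sim\mathcal N(0,C_t)$.
> 3. Play $\theta_t=\mathbf O_\xi\big(L_{t-1}+\lambda M_t-\langle Z_t,\cdot\rangle\big)$ and observe $\ell_t$.

Write $\bar\ell_t$ for the average of $\ell_t(\theta_t)$ over $Z_t$ alone.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every sequence $(X_t,\ell_t)_{t\in[T]}$ and every $\theta\in\Theta$, Algorithm 1 satisfies*
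$$\sum_{t=1}^T\bar\ell_t-L_T(\theta)\le\lambda M_T[\theta]+\frac{2\operatorname{tr}S_T+\frac\pi2\nu\operatorname{rank}S_T}{\lambda}+\xi T.\tag{1}$$
*In particular, $\nu=G^2T/r$ and $\lambda=(2G/B)\sqrt{T/(1+\ln(1+r))}$ give*
$$\mathbb E[\mathrm{Reg}_T]\le4GB\sqrt{T\,(1+\ln(1+r))}+\xi T.$$

The proof is in Appendix A.2. Both $C_t$ and $M_t$ are supported on the span of the observed covariates and can be computed from their Gram matrix. The theorem therefore also holds in a Hilbert space, with $r=kT$.

In the scalar case, Theorem 1 replaces the factor $d^{3/2}$ of Suggala and Netrapalli (2020) by $\sqrt{\ln(1+r)}$. It also improves the non-constructive bound of Rakhlin et al. (2015) by a factor $\ln T$. Up to a constant, nothing better is possible, even with unlimited computation.

**Theorem 2.** *Let $d,T\ge1$, $k=1$ and $\Theta=\mathbb B^d$. There is a random sequence of points $x_t\in\mathbb B^d$ and losses $\ell_t(\theta)=\pm|\langle x_t,\theta\rangle|$, drawn independently of the learner, on which every learner has*
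$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac14\sqrt{T\max\{1,\log_4r\}}.$$

The proof is in Appendix A.3. The absolute value lets nature test the relative sign of two groups of coordinates while leaving their common sign free. Nature then merges the two groups and repeats. The same unit of norm is thus reused at logarithmically many scales.

**Corollary 1.** *Let $\mathcal F=\{\langle\theta,\cdot\rangle:\theta\in\mathbb B^d\}$. Then $\mathfrak R_T(\mathcal F)\le\sqrt T$, whereas*
$$\sup_{\phi\ 1\text{-Lipschitz}}\mathfrak R_T(\phi\circ\mathcal F)\asymp\sqrt{T\ln(1+\min\{d,T\})},$$
*and $\phi=|\cdot|$ attains this order. Hence sequential contraction does not hold with a universal constant.*

### 3.2 Committing before the covariates

In Agarwal et al. (2019) and Suggala and Netrapalli (2020), the learner picks $\theta_t$ with no information about round $t$. We treat this protocol in the scalar case, with $x_t$ revealed together with $\ell_t$.

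The algorithm keeps a reserve of variance, which each round depletes. It stores $S_t$ as a sum $\sum_jR_j$, in the manner of a binary counter, and replenishes the reserve whenever a new direction reaches a level. Set $J=\lfloor\log_2T\rfloor+1$, $\sigma=8\sqrt{\ln T}$ and $\lambda=\sigma\sqrt T$.

> **Algorithm 2: `Carry-FTPL`**
>
> **Initialize** $R_j=0$ and $V_j=\{0\}$ for $0\le j\le J$. Let $Q_j$ denote the orthogonal projector onto the current $V_j$. For $t=1,\dots,T$:
> 1. Set $K=I+\sum_j(2^jQ_j-R_j)$ and draw a fresh $Z_t\sim\mathcal N(0,\sigma^2K)$.
> 2. Play $\theta_t=\mathbf O_\xi\big(L_{t-1}+\lambda\sum_jQ_j-\langle Z_t,\cdot\rangle\big)$. Observe $x_t$ and $\ell_t$.
> 3. Add $x_tx_t^\top$ to $R_0$ and replace $V_0$ by $V_0+\mathbb Rx_t$.
> 4. For $j=0,\dots,J-1$: while $R_j$ has a unit eigenvector $v$ with eigenvalue at least $2^j$, move $2^jvv^\top$ from $R_j$ to $R_{j+1}$ and replace $V_{j+1}$ by $V_{j+1}+\mathbb Rv$.

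**Theorem 3.** *In the scalar case with $T\ge2$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le8\sqrt{d\ln T}+12(\log_2T+2)\sqrt{T\ln T}+4\sqrt T+\xi T.$$
*If $\Theta=\mathbb B^d$, running it on an online embedding of the covariates into $\mathbb R^{2T}$ gives $\mathbb E[\mathrm{Reg}_T]=O(\sqrt T\ln^{3/2}T)+\xi T$ for every $d$. The learner still chooses $\theta_t\in\mathbb B^d$ before seeing $x_t$.*

The proof and the embedding are in Appendix A.4. The second statement attains the non-constructive bound of Rakhlin et al. (2015) with one oracle call per round.

## 4 Applications

In this section the learner sees $x_t\in\mathbb B^d$ before predicting. We take $\xi\le T^{-1/2}$ and write $\rho=\ln(1+\min\{d,T\})$. The proofs are in Appendix A.5.

**Large-margin classification.** The decision $\operatorname{sign}(z)$ maximizes $zw$ over $w\in[-1,1]$ and is discontinuous in $z$. As in Capitaine et al. (2025), we regularize this inner problem. The maximizer of $zw-\gamma w^2/2$ is $\tilde w(z)=\max\{-1,\min\{1,z/\gamma\}\}$. The learner predicts a random label with mean $\tilde w(\langle x_t,\theta_t\rangle)$.

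**Corollary 2.** *Let $\gamma\in(0,1]$ and $y_t\in\{-1,1\}$. With one oracle call per round, the number of mistakes exceeds $\min_{\theta\in\mathbb B^d}\#\{t:y_t\langle x_t,\theta\rangle<\gamma\}$ by $O(\sqrt{T\rho}/\gamma)$ in expectation.*

Ben-David et al. (2009) obtain a bound of order $\sqrt{T\ln T}/\gamma$ by aggregating $T^{O(1/\gamma^2)}$ experts.

**Two-layer networks.** Let $\mathcal H$ be the class of ReLU networks $x\mapsto\sum_ia_i\langle w_i,x\rangle_+$ of any width, with $w_i\in\mathbb B^d$ and $\sum_i|a_i|\le1$. Its Rademacher complexity on $T$ fixed points is $O(\sqrt T)$ (Bach, 2017).

**Corollary 3.** *For convex 1-Lipschitz losses of a real prediction, the minimax expected regret against $\mathcal H$ is of order $\sqrt{T\rho}$. It is attained with $T$ calls per round to an oracle that optimizes a single neuron.*

**Single-index models.** Kalai and Sastry (2009) ask for an online counterpart of their Isotron algorithm. The class consists of the functions $u(\langle w,x\rangle)$, where $w\in\mathbb B^d$ and $u:[-1,1]\to[-1,1]$ is non-decreasing and 1-Lipschitz. Rakhlin et al. (2015) show non-constructively that it is learnable online.

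**Corollary 4.** *For 1-Lipschitz losses on $[-1,1]$ and $T\ge2$, one oracle call per round over pairs $(w,u)$ gives expected regret $O(\sqrt T\ln^{3/2}T)$ against this class, in any dimension.*

## 5 Conclusion

For non-convex Lipschitz losses of a linear prediction, the minimax regret is of order $\sqrt{T\ln(1+\min\{d,T\})}$, and one offline optimization per round attains it.

Three questions are left open. First, for a learner that commits before seeing the covariates, our upper and lower bounds differ by a factor $\ln T$ when $d\ge T$. Second, we do not know whether the quadratic term can be removed from the oracle queries. Third, Corollary 1 determines the contraction constant for the Euclidean ball only, and other classes might require a higher power of $\ln T$.

## A Proofs

For $h:\Theta\to\mathbb R$ bounded below and $C\succeq0$, define
$$\Psi(h,C)=\mathbb E\sup_{\theta\in\Theta}\{\langle Z,\theta\rangle-h(\theta)\},\qquad Z\sim\mathcal N(0,C).$$
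This is finite because $\Theta$ is bounded. Since $Z$ is centered,
$$\Psi(h,C)\ge-h(\theta)\quad\text{for every }\theta\in\Theta.\tag{2}$$
Suprema without a subscript are over $\Theta$.

### A.1 Preliminary lemmas

**Lemma 1.** *Let $(X,\ell)$ satisfy Assumption 2. Let $U:\Theta\to\mathbb R$ and $\vartheta\in\Theta$ satisfy $U(\vartheta)\ge\sup U-\xi$. If $Y\sim\mathcal N(0,2\pi X^\top X)$, then*
$$\ell(\vartheta)+\sup(U-\ell)\le\mathbb E\sup\big(U+\langle Y,\cdot\rangle\big)+\xi.$$

*Proof.* Fix $\theta\in\Theta$. Restricting the supremum to $\{\theta,\vartheta\}$ gives
$$\sup\big(U+\langle Y,\cdot\rangle\big)\ge U(\theta)-\xi+\langle Y,\theta\rangle+\langle Y,\vartheta-\theta\rangle_+.$$
The positive part of an $\mathcal N(0,s^2)$ variable has mean $s/\sqrt{2\pi}$. Hence
$$\mathbb E\langle Y,\vartheta-\theta\rangle_+=\|X(\vartheta-\theta)\|\ge\ell(\vartheta)-\ell(\theta).$$
Take expectations, then the supremum over $\theta$. ∎

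**Lemma 2.** *For an orthogonal projector $Q$ and $a,\lambda>0$,*
$$\Psi(h+\lambda Q,\,C+aQ)\le\Psi(h,C)+\frac{a\operatorname{rank}Q}{4\lambda}.$$

*Proof.* Write the perturbation as $Z+Y$, with $Z\sim\mathcal N(0,C)$ and $Y\sim\mathcal N(0,aQ)$ independent. Since $Y=QY$, we have $\langle Y,\theta\rangle-\lambda\|Q\theta\|^2\le\|Y\|^2/(4\lambda)$ for all $\theta$. Finally, $\mathbb E\|Y\|^2=a\operatorname{rank}Q$. ∎

**Lemma 3.** *Let $C\succ0$ and $D\succeq0$ be $n\times n$ matrices, and let $\mu>0$. There is a coupling of $Z\sim\mathcal N(0,C)$ and $Z'\sim\mathcal N(0,C+D)$ such that*
$$\mathbb E\sup_{\theta\in\mathbb R^n}\Big\{\langle Z'-Z,\theta\rangle-\mu\big(\ln(C+D)-\ln C\big)[\theta]\Big\}\le\frac{\operatorname{tr}D}{4\pi\mu}.$$

*Proof.* For $\tau\in[0,1]$ and $s>0$, set
$$A_\tau=C+\tau D,\qquad H_{\tau,s}=\frac{2s}{\pi}(A_\tau^2+s^2I)^{-1},\qquad\Gamma_\tau=\int_0^\infty(A_\tau+sI)^{-1}DH_{\tau,s}\,\mathrm ds.$$
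The integrand is $O((1+s)^{-2})$ uniformly in $\tau$, so $\Gamma_\tau$ is well defined and continuous.

We first show that
$$\Gamma_\tau A_\tau+A_\tau\Gamma_\tau^\top=D.\tag{3}$$
Work in an orthonormal eigenbasis of $A_\tau$, with eigenvalues $a_i$. The $(i,j)$ entry of the left-hand side is $D_{ij}\big(\kappa(a_j,a_i)+\kappa(a_i,a_j)\big)$, where
$$\kappa(a,b)=\frac2\pi\int_0^\infty\frac{as\,\mathrm ds}{(a^2+s^2)(b+s)}.$$
The substitution $s\mapsto ab/s$ gives $\kappa(a,b)=\frac2\pi\int_0^\infty\frac{ab\,\mathrm ds}{(b^2+s^2)(a+s)}$. Adding the definition of $\kappa(b,a)$, we obtain
$$\kappa(a,b)+\kappa(b,a)=\frac2\pi\int_0^\infty\frac{b\,\mathrm ds}{b^2+s^2}=1,$$
which proves (3).

Next, draw $W_0\sim\mathcal N(0,C)$ and solve $\dot W_\tau=\Gamma_\tau W_\tau$. Each $W_\tau$ is a centered Gaussian vector. Its covariance solves $\dot\Sigma=\Gamma_\tau\Sigma+\Sigma\Gamma_\tau^\top$ with initial value $C$. By (3), $A_\tau$ solves the same linear equation, so $W_\tau\sim\mathcal N(0,A_\tau)$. We take $Z=W_0$ and $Z'=W_1$.

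Differentiating $\ln A=\int_0^\infty\big((1+s)^{-1}I-(A+sI)^{-1}\big)\mathrm ds$ along $A_\tau$ gives
$$\frac{\mathrm d}{\mathrm d\tau}(\ln A_\tau)[\theta]=\int_0^\infty\|D^{1/2}(A_\tau+sI)^{-1}\theta\|^2\,\mathrm ds.$$
By Young's inequality, for every $\theta$,
$$\begin{aligned}\langle\dot W_\tau,\theta\rangle&=\int_0^\infty\big\langle D^{1/2}(A_\tau+sI)^{-1}\theta,\;D^{1/2}H_{\tau,s}W_\tau\big\rangle\,\mathrm ds\\&\le\mu\frac{\mathrm d}{\mathrm d\tau}(\ln A_\tau)[\theta]+\frac1{4\mu}\int_0^\infty\|D^{1/2}H_{\tau,s}W_\tau\|^2\,\mathrm ds.\end{aligned}$$
The last integral does not depend on $\theta$. Its expectation is $\operatorname{tr}\big(D\int_0^\infty H_{\tau,s}A_\tau H_{\tau,s}\,\mathrm ds\big)$. This equals $\operatorname{tr}D/\pi$, because
$$\frac4{\pi^2}\int_0^\infty\frac{as^2\,\mathrm ds}{(a^2+s^2)^2}=\frac1\pi\quad\text{for every }a>0.$$
Integrate over $\tau\in[0,1]$, take the supremum over $\theta$, and take expectations. ∎

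**Lemma 4.** *In the scalar case, let $(x^\top,\ell)$ satisfy Assumptions 1 and 2, and let $U:\Theta\to\mathbb R$ be bounded above. Let $\vartheta(s)$ be a measurable $\xi$-approximate maximizer of $U+s\langle x,\cdot\rangle$. If $s\sim\mathcal N(0,\sigma^2)$ with $\sigma=8\sqrt{\ln T}$ and $T\ge2$, then*
$$\mathbb E\,\ell(\vartheta(s))+\sup(U-\ell)\le\mathbb E\sup\big(U+s\langle x,\cdot\rangle\big)+\frac4{\sqrt T}+\xi.$$

*Proof.* Fix $\theta\in\Theta$ and define
$$\varphi(s)=\sup_{\theta'\in\Theta}\{U(\theta')+s\langle x,\theta'-\theta\rangle\}-U(\theta)\ge0,\qquad\delta(s)=\langle x,\vartheta(s)-\theta\rangle\in[-2,2].$$
Taking $\theta'=\vartheta(s)$ gives $\varphi(s\pm4)\ge\varphi(s)-\xi\pm4\delta(s)$. As $\varphi\ge0$, it follows that
$$4|\delta(s)|\le\varphi(s+4)+\varphi(s-4)+\xi.$$
Let $p$ be the density of $s$. When $|s|\le\sigma\sqrt{\ln T}$,
$$\frac{p(s)}{p(s\pm4)}\le\exp\Big(\frac{4|s|+8}{\sigma^2}\Big)\le\exp\Big(\frac12+\frac1{8\ln2}\Big)\le2.$$
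This range therefore contributes at most $\mathbb E\varphi(s)+\xi$ to $\mathbb E|\delta(s)|$. Its complement has probability at most $2/\sqrt T$ and contributes at most $4/\sqrt T$.

Now use $\ell(\vartheta(s))-\ell(\theta)\le|\delta(s)|$ and $\mathbb E\varphi(s)=\mathbb E\sup(U+s\langle x,\cdot\rangle)-U(\theta)$, and take the supremum over $\theta$. ∎

### A.2 Proof of Theorem 1

Fix the sequence $(X_t,\ell_t)_{t\in[T]}$. Let $D_t=X_t^\top X_t$ and $\Phi_t=\Psi(L_t+\lambda M_t,C_t)$, so that $\Phi_0=0$. We bound $\bar\ell_t+\Phi_t-\Phi_{t-1}$ in three steps.

First, apply Lemma 1 conditionally on $Z_t$, with $U=\langle Z_t,\cdot\rangle-L_{t-1}-\lambda M_t$ and $\vartheta=\theta_t$. Averaging over $Z_t$ gives
$$\bar\ell_t+\Phi_t\le\Psi(L_{t-1}+\lambda M_t,\;C_t+2\pi D_t)+\xi.\tag{4}$$

Second, set $A=S_{t-1}+\nu P_t$ and $\bar M=P_t+\ln(I+S_{t-1}/\nu)$. Then $C_t+2\pi D_t=2\pi(A+2D_t)$. The matrices $A,D_t,\bar M,M_t$ are all supported on the range $E$ of $P_t$, and $A$ is positive definite on $E$. The logarithm is operator concave (Bhatia, 1997, Chapter V), so on $E$,
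$$M_t-\bar M=\ln(A+D_t)-\ln A\succeq\tfrac12\big(\ln(A+2D_t)-\ln A\big).$$
Apply Lemma 3 on $E$ with $C=2\pi A$, $D=4\pi D_t$ and $\mu=\lambda/2$. The factor $2\pi$ cancels in the difference of logarithms. Since the supremum of a sum is at most the sum of the suprema,
$$\Psi(L_{t-1}+\lambda M_t,\;C_t+2\pi D_t)\le\Psi(L_{t-1}+\lambda\bar M,\;2\pi A)+\frac{2\operatorname{tr}D_t}\lambda.\tag{5}$$

Third, $Q=P_t-P_{t-1}$ is an orthogonal projector, with $\bar M=M_{t-1}+Q$ and $2\pi A=C_{t-1}+2\pi\nu Q$. Lemma 2 gives
$$\Psi(L_{t-1}+\lambda\bar M,\;2\pi A)\le\Phi_{t-1}+\frac{\pi\nu}{2\lambda}(\operatorname{rank}S_t-\operatorname{rank}S_{t-1}).\tag{6}$$

Chain (4), (5) and (6), and sum over $t$. By (2), $\Phi_T\ge-L_T(\theta)-\lambda M_T[\theta]$, which yields (1).

For the second claim, we have $\operatorname{tr}S_T\le G^2T$ and $\operatorname{rank}S_T\le r$. With $\nu=G^2T/r$, this gives $M_T\preceq(1+\ln(1+r))I$. The right-hand side of (1) is then at most
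$$\lambda B^2(1+\ln(1+r))+\frac{4G^2T}{\lambda}+\xi T,$$
which equals the stated bound for our choice of $\lambda$. This holds for every realized sequence. Since $\ell_t$ is chosen before $Z_t$ is drawn, $\ell_t(\theta_t)-\bar\ell_t$ is a bounded martingale difference, and the bound on the expected regret follows. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $\ell_t(\theta)=\epsilon_t|\langle x_t,\theta\rangle|$, with independent uniform signs $\epsilon_t$. We choose $x_t$ as a function of the earlier signs, so every learner has expected loss zero. It remains to find a good comparator.

If $N$ is a sum of $m$ independent uniform signs, then $\mathbb E|N|\ge\sqrt{m/2}$ (Szarek, 1976). By symmetry, $\mathbb E\min\{N,0\}\le-\sqrt{m/8}$. When $r=1$, take $x_t=e_1$ and the better of the comparators $0$ and $e_1$. This gives expected regret at least $\sqrt{T/8}$.

Now let $r\ge2$ and $J=\lceil\log_4r\rceil$. Then $2^J\le d$ and $J2^{J-1}\le4^{J-1}\le T$. Set $m=\lfloor T/(J2^{J-1})\rfloor\ge1$, so that $m2^{J-1}\ge T/(2J)$.

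We build orthonormal families $\mathcal V_0,\dots,\mathcal V_J$ with $|\mathcal V_j|=2^{J-j}$, starting from $\mathcal V_0=\{e_1,\dots,e_{2^J}\}$. In phase $j\in[J]$, split $\mathcal V_{j-1}$ into pairs. For each pair $(v,v')$:

- play $x=(v+v')/\sqrt2$ for a block of $m2^{j-1}$ rounds, and let $N$ be the sum of the signs in the block;
- put $(v+v')/\sqrt2$ in $\mathcal V_j$ if $N<0$, and put $(v-v')/\sqrt2$ in $\mathcal V_j$ otherwise.

Each phase lasts $m2^{J-1}$ rounds. Any remaining rounds use $x_t=0$.

Let $\theta^\star$ be the single element of $\mathcal V_J$, which is a unit vector. By downward induction on $j$,
$$\theta^\star=2^{-(J-j)/2}\sum_{v\in\mathcal V_j}\pm v$$
for some choice of signs.

Consider a block of phase $j$. If $N<0$, its covariate $x$ belongs to $\mathcal V_j$, so $|\langle x,\theta^\star\rangle|=2^{-(J-j)/2}$. Otherwise $x$ is orthogonal to all of $\mathcal V_j$, so $\langle x,\theta^\star\rangle=0$. The loss of $\theta^\star$ on the block is therefore $2^{-(J-j)/2}\min\{N,0\}$. Phase $j$ has $2^{J-j}$ blocks, and so
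$$-\mathbb EL_T(\theta^\star)\ge\sum_{j=1}^J2^{(J-j)/2}\sqrt{\frac{m2^{j-1}}8}=J\sqrt{\frac{m2^{J-1}}8}\ge\frac{\sqrt{TJ}}4.$$
This proves Theorem 2.

For Corollary 1, martingale increments are orthogonal, so $\mathfrak R_T(\mathcal F)=\sup\mathbb E\|\sum_t\epsilon_tx_t\|\le\sqrt T$. The construction above, with all signs reversed, gives the lower bound for $\phi=|\cdot|$. For the upper bound, run Algorithm 1 on the losses $-\epsilon_t\phi(\langle x_t,\cdot\rangle)$. Its expected loss is zero, so its expected regret is $\mathbb E\sup_\theta\sum_t\epsilon_t\phi(\langle x_t,\theta\rangle)$. Apply Theorem 1 and let $\xi\to0$. ∎

### A.4 Proof of Theorem 3

**The counter.** Each move preserves $\sum_jR_j=S_t$. It also keeps every $R_j$ positive semidefinite, with range in $V_j$.

Trace only moves upward and totals at most $T$. Hence at most $T/2^j$ moves leave level $j$ over the whole run. Step 4 therefore terminates, and $\dim V_j\le2T/2^j$ for all $j$.

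At the end of a round, $R_j\preceq2^jQ_j$. This follows from step 4 for $j<J$, and from $2^J>T$ for $j=J$. Thus $K\succeq I$.

**The potential.** Let $K_t$ and $Q_{j,t}$ be the values of $K$ and $Q_j$ computed from the state after round $t$, and set
$$\Phi_t=\Psi\Big(L_t+\lambda\sum_jQ_{j,t},\;\sigma^2K_t\Big).$$
Since $K_0=I$, we have $\Phi_0\le\sigma\sqrt d$.

Because $K_{t-1}\succeq x_tx_t^\top$, the vector $Z_t$ has the law of $Z'+sx_t$, where $Z'\sim\mathcal N(0,\sigma^2(K_{t-1}-x_tx_t^\top))$ and $s\sim\mathcal N(0,\sigma^2)$ are independent. Lemma 4, applied conditionally on $Z'$, gives
$$\bar\ell_t+\Psi\Big(L_t+\lambda\sum_jQ_{j,t-1},\;\sigma^2(K_{t-1}-x_tx_t^\top)\Big)\le\Phi_{t-1}+\frac4{\sqrt T}+\xi.$$

Moreover,
$$K_t=K_{t-1}-x_tx_t^\top+\sum_j2^j(Q_{j,t}-Q_{j,t-1}),$$
and each difference $Q_{j,t}-Q_{j,t-1}$ is an orthogonal projector. Applying Lemma 2 once per level yields
$$\bar\ell_t+\Phi_t\le\Phi_{t-1}+\frac{\sigma^2}{4\lambda}\sum_j2^j\operatorname{rank}(Q_{j,t}-Q_{j,t-1})+\frac4{\sqrt T}+\xi.$$

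Sum over $t$, and use (2) together with $\sum_jQ_{j,T}\preceq(J+1)I$. For every $\theta\in\Theta$,
$$\sum_t\bar\ell_t-L_T(\theta)\le\sigma\sqrt d+(J+1)\Big(\lambda+\frac{\sigma^2T}{2\lambda}\Big)+4\sqrt T+\xi T.$$
Substituting $\lambda$, $\sigma$ and $J$ and taking expectations proves the first claim.

**The embedding.** Let $\Theta=\mathbb B^d$, and run Algorithm 2 on $\mathbb B^{2T}$ with iterates $\tilde\theta_t$. Maintain a linear isometry $\iota$ from $\operatorname{span}(x_1,\dots,x_{t-1})$ onto a coordinate subspace of $\mathbb R^{2T}$, and play $\theta_t=\iota^\top\tilde\theta_t\in\mathbb B^d$.

If $x_t$ has a non-zero component orthogonal to this span, extend $\iota$ by sending the direction of that component to $e_i$, where $i$ is a uniformly random unused coordinate. Then give Algorithm 2 the covariate $\iota x_t$ and the loss $\psi_t(\langle\iota x_t,\cdot\rangle)$. These are conditionally independent of $\tilde\theta_t$ given the past, so the first claim applies in dimension $2T$.

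The real and simulated predictions coincide if $\iota$ is not extended, and otherwise differ by at most $|\tilde\theta_{t,i}|$. At least $T$ coordinates are unused, so this has mean at most $T^{-1/2}$. Finally, every $\theta\in\mathbb B^d$ has the same predictions as its image $\iota P_T\theta\in\mathbb B^{2T}$. The real expected regret thus exceeds the simulated one by at most $\sqrt T$. ∎

### A.5 Proofs for Section 4

*Proof of Corollary 2.* Given $\theta_t$, the probability of a mistake is $\ell_t(\theta_t)$, where $\ell_t(\theta)=\frac12\big(1-y_t\tilde w(\langle x_t,\theta\rangle)\big)$. This loss satisfies Assumption 2 with $X_t=x_t^\top/(2\gamma)$. It is also at most $\mathbf 1\{y_t\langle x_t,\theta\rangle<\gamma\}$. Apply Theorem 1 with $B=1$ and $G=1/(2\gamma)$. ∎

*Proof of Corollary 3.* For $\theta=(w,a)\in\mathbb B^d\times[-1,1]$, let $h_\theta(x)=a\langle w,x\rangle_+$. Define $X_t\theta=\sqrt2\,(\langle w,x_t\rangle,a)$. Then
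$$|h_\theta(x_t)-h_{\theta'}(x_t)|\le|\langle w-w',x_t\rangle|+|a-a'|\le\|X_t(\theta-\theta')\|,$$
and Assumption 1 holds with $B=\sqrt2$, $G=2$ and $k=2$.

In round $t$, draw $T$ independent copies of $\theta_t$ from Algorithm 1. Predict the average $\hat y_t$ of the values $h_{\theta_t}(x_t)$, and let $\bar y_t$ be its conditional mean. On receiving the convex loss $c_t$, pick $b_t\in\partial c_t(\hat y_t)\subset[-1,1]$ and give the algorithm $\ell_t(\theta)=b_th_\theta(x_t)$. For any $f\in\mathcal H$,
$$\sum_t\big(c_t(\hat y_t)-c_t(f(x_t))\big)\le\sum_t|\hat y_t-\bar y_t|+\sum_tb_t\big(\bar y_t-f(x_t)\big).$$

The first sum has expectation at most $\sqrt T$. Since $f$ is a convex combination of functions $h_\theta$, the second sum is at most $\sum_t\bar\ell_t-\inf L_T$. Inequality (1) holds for every loss sequence, so it bounds this quantity by $O(\sqrt{T\rho})$.

For the lower bound, use the sequence of Theorem 2 with $c_t(y)=|y+\epsilon_t|$. Every prediction has conditional expected loss at least 1. The network
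$$f=\tfrac12\langle\theta^\star,\cdot\rangle_++\tfrac12\langle-\theta^\star,\cdot\rangle_+$$
belongs to $\mathcal H$ and has loss $1+\frac12\epsilon_t|\langle x_t,\theta^\star\rangle|$. The expected regret is thus at least half the bound of Theorem 2. ∎

*Proof of Corollary 4.* Let $J=\lceil\log_2T\rceil$. Replace each link $u$ by its linear interpolant on $2^J$ equal subintervals. The interpolant remains in the class and is within $2^{-J}$ of $u$, so the comparator's total loss changes by at most 1.

Expand the derivative of the interpolant in the orthonormal Haar basis of $L^2([-1,1])$. Let $b$ be the coefficient of the constant function, and let $c_j\in\mathbb R^{2^j}$ collect the coefficients at level $j$, for $0\le j<J$. Parametrize the model by
$$\theta=(w,\,u(-1),\,b,\,c_0,\dots,c_{J-1}).$$
By Parseval's identity, $\|\theta\|^2\le4$.

The primitives of the level-$j$ Haar functions are non-zero on disjoint intervals and are bounded by $2^{-(j+1)/2}$. Writing $\Delta$ for the difference between two parameters, their predictions at $x_t$ differ by at most
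$$|\langle\Delta w,x_t\rangle|+|\Delta u(-1)|+\sqrt2\,|\Delta b|+\sum_{j<J}2^{-(j+1)/2}\|\Delta c_j\|.$$
By the Cauchy–Schwarz inequality over these $J+3$ terms, Assumption 2 holds with a block-diagonal $X_t$. It has $k=2^J+2$ rows and satisfies $\|X_t\|_F^2\le(J+3)(4+J/2)$. Theorem 1 with $B=2$, $G=O(\ln T)$ and $r=O(T^2)$ gives the claim. ∎
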